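# Reach and limits of message passing in random combinatorial auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large combinatorial auctions in which each bidder has an arbitrary bounded monotone valuation, fixed in advance, on a bounded number of uniformly random items. We construct an algorithm that exchanges warnings for finitely many rounds and collects at least 1/700 of the optimal expected revenue, up to an arbitrarily small loss per item. The constant is independent of the valuations, the bundle sizes and the number of items per bidder, so it covers nested OR/XOR bids and the hard phase. The algorithm is extracted from a replica-symmetry-breaking upper bound on the revenue. For stable algorithms, which include this one, the constant cannot exceed 1/2, already in the Poisson ensembles with constant or linear prices.

---

Combinatorial auctions (CA) let buyers name prices for packages of goods, such as landing slots or frequency licences, that are worth more together than apart. Choosing the winning bids is hard even approximately. With packages of $L$ items, every efficient algorithm loses a factor of order $L$ in the worst case, unless NP ⊆ BPP [2].

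Galla *et al.* [1] studied random instances instead. Their cavity analysis finds a replica symmetric phase, where belief propagation (BP) works, and a hard phase, where it stops converging. They treat one bundle per bidder, because bids nested by OR and XOR reduce to this case [3], and they propose extending the algorithm to the hard phase and to richer protocols. The reduction, however, does not preserve the randomness of an instance. The later analyses we know of also concern single bundles [4,5] or independent sets in random graphs, where local and low-degree algorithms reach exactly half of the optimum at large degree [6–9].

In this Letter we determine, up to an absolute constant, what fraction of the revenue such an extension can guarantee when the items are chosen uniformly at random. Our main result is a constant guarantee for arbitrary valuations. To our knowledge, no guarantee independent of $L$ was known in this setting. Rules that serve bidders one after another do not give one, as an example will show. We also adapt the overlap-gap method of Refs. [8,9] to prove a ceiling of $1/2$ for stable algorithms in the ensembles of Ref. [1].

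**The Model —** There are $N$ bidders and $M=\alpha N$ items, with $\alpha$ fixed and $N\to\infty$. Bidder $i$ has $\ell_i$ *links* in the factor graph. Each link ends on an independent, uniformly random item. The bidder's valuation $v_i$ is a nondecreasing function on the subsets of his links, with $v_i(\emptyset)=0$. It is fixed before the items are drawn. Any OR/XOR formula over bundles of these links, with any overlaps, defines such a function.

An *allocation* is a set $S$ of links ending on distinct items. As in Ref. [1], its revenue is the sum of the accepted offers,
$$R(S)=\sum_i v_i(S_i),$$
where $S_i$ is the part of $S$ belonging to $i$. The maximum is $R^*$.

A *single-bundle* bidder offers $\nu_i$ for all his links and nothing for fewer. Sizes with Poisson statistics of mean $z$ give the ensembles of Ref. [1], apart from $O(1)$ bidders with a repeated item. Nonempty bids there have constant prices $\nu_i=1$ or linear prices $\nu_i=\ell_i$.

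*Theorem 1.* Fix $\alpha$, $L$ and $T\ge2$. There is a randomized algorithm with $T$ rounds and running time $O(N)$ such that, for all large $N$ and all valuations with $\ell_i\le L$ and values in $[0,1]$,
$$\mathbb E R\ \ge\ \frac{\mathbb E R^*}{700}-\frac MT. \tag{1}$$

To state the ceiling, redraw the links of one uniformly chosen bidder while keeping the algorithm's own random numbers. The algorithm is *stable* if the expected number $\chi$ of bidders whose set $S_i$ changes is $o(M)$.

For bounded or Poisson sizes, all degrees are at most $\ln M$ with high probability. A synchronous BP sweep then multiplies the number of discrepancies by at most a power of $\ln M$. So does a step that selects the bidders of highest field and settles their conflicts locally. If each decimation step settles a fixed fraction of the undecided bidders, a bounded number of steps settles all but an arbitrarily small fraction. Such a decimation is therefore stable if it uses a prescribed number $o(\ln M/\ln\ln M)$ of sweeps per step, whether or not BP converges.

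*Theorem 2.* Consider single-bundle bidders and a stable algorithm with revenue $R$.

*(i)* Let $\ell_0\le\ell_i\le L$ and $\nu_i\le\ell_i$, with $\ell_0\geq1$ and $L$ fixed. Let $R_g$ be the revenue from accepting bids greedily by decreasing price per item. For every $\varepsilon\in(0,1)$ there is a $C$, depending only on $\varepsilon$, such that
$$\mathbb ER\le(1+\varepsilon)\,\mathbb ER_g+2CM/\ell_0+o(M). \tag{2}$$

*(ii)* In the Poisson ensembles with constant or linear prices and fixed $\alpha$, we have $\limsup_N \mathbb ER/\mathbb ER^*\le\frac12+o(1)$ as $z\to\infty$.

**The claiming algorithm —** Consider a game of $T$ rounds played by one bidder alone. A link is *open* until it is lost or claimed. In each round, every open link is first lost independently with probability
$$p=1-e^{-1/(8T)}.$$
The bidder sees these losses and may then claim any of his open links. He finally receives the value of the links he has claimed.

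*Proposition.* Under the assumptions of Theorem 1, there are randomized strategies for the $N$ bidders such that, summed over the bidders,

- the expected value is at least $\mathbb ER^*-4M/T$;
- the expected number of claims is at most $82M/T$ in each round, and at most $17M$ in total.

We first deduce Theorem 1. Round all values down to multiples of $\alpha/T$, at a total cost of at most $M/T$. There are now boundedly many valuations, and the game has boundedly many deterministic strategies. A linear program of bounded size therefore finds the best mixtures that obey the two bounds on claims.

Each bidder takes part in the auction independently with probability $1/700$. Let $f$ be the fraction of the then unsold items that were sold in the previous round, with $f=0$ initially. A round has two steps.

1. Every open link whose item has just been sold receives a warning and is lost. Every other open link receives a false warning, and is lost, independently with probability $1-(1-p)/(1-f)$.
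2. The bidders make the claims prescribed by their strategies. Each claimed item goes to the claiming link of lowest index.

The algorithm aborts if the claims in a round outnumber $p$ times the unsold items. This ensures $f\le p$. Raising a failure probability artificially to a fixed level is a familiar device in online allocation [10].

For the analysis, reveal the item of a link only when it is claimed. By induction, just before step 2 the open links end on independent uniform unsold items, given the history. After the sale, each link still open lies on a sold item independently with probability $f$. With the false warnings, it is lost independently with probability exactly $p$. Until an abort, the participants thus play independent copies of the one-bidder game.

In these independent games the numbers of claims are sums of independent bounded variables. With high probability there are at most $(82/700+o(1))M/T$ claims per round, while at least $(683/700-o(1))M$ items remain unsold. Since $82/683<0.121<pT$, an abort has probability $o(1)$.

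A claim collides with another claim of the same round with probability at most $p$, and each such claim costs at most one unit of value. Hence
$$\mathbb ER\ge\frac{\mathbb ER^*-5M/T-17pM}{700}-o(M),$$
which gives (1).

The algorithm is stable. Indeed, $o(M)$ discrepancies in one round involve $o(M)$ items, hence $o(M)$ links with high probability, and they shift $f$ by $o(1)$. They therefore cause $o(M)$ discrepancies in the next round.

It remains to prove the Proposition. We will bound $R^*$ by a system in which bidders face external fields, and then turn these fields into strategies.

**The cavity bound —** We use interpolation with an auxiliary hierarchical system [11,12]. The zero-temperature form follows Ref. [13], and the random walk below is due to Salez [14].

*(i) The auxiliary system —* Fix $J$ with $5\cdot2^{1-J}\le1/T$. Put
$$u_0=0,\qquad u_t=2^{t-J},\qquad \Delta_t=u_t-u_{t-1}\qquad(1\le t\le J).$$
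Take a rooted tree of depth $J$ in which each node at depth $t-1$ has $\lceil Me^{M(u_t^2-u_{t-1}^2)}\rceil$ children. It has $e^{Mu_t^2+o(M)}$ nodes at depth $t$. Its leaves play the role of the states in a $J$-step replica-symmetry-breaking ansatz.

A *field* places an independent Poisson$(\Delta_t)$ number of *hits* on each node of depth $t\geq1$. It *blocks* a node if there is a hit on the path from the root to that node, the node included.

Given $M$ independent pairs of fields, with high probability some leaf is blocked by at most one field of each pair. To see this, descend from the root. Suppose that at the current node, of depth $t-1$, no pair blocks twice and $H\le2Mu_{t-1}$ pairs block once. Write $\delta=1-e^{-\Delta_t}$. At a given child, no pair blocks twice with probability
$$e^{-H\Delta_t}(1-\delta^2)^{M-H}\ \ge\ e^{-H\Delta_t-M\Delta_t^2}\ \ge\ e^{-M(u_t^2-u_{t-1}^2)}.$$
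Here we used that $-\ln(1-\delta^2)$ has derivative $2\delta/(1+\delta)\le2\Delta_t$ in $\Delta_t$. Some child therefore qualifies, except with probability at most $e^{-M}$. At the first such child, each previously inactive pair blocks once independently with probability $2\delta/(1+\delta)<2\Delta_t$. Thus $H\le2Mu_t$ with high probability, and the descent continues.

*(ii) Interpolation —* Generate the auction by throwing the links independently into $2M$ *cells*, and then pairing the cells uniformly at random to form the items.

A *state* $(\omega,S)$ consists of a leaf $\omega$ and a set $S$ of at most $M$ links, with at most one in each cell. Its score is $R(S)$ minus the number of violated constraints. There are three kinds of constraint:

- two cells, violated if $S$ uses both;
- two fields, violated if both block $\omega$;
- a cell and a field, violated if $S$ uses the cell and the field blocks $\omega$.

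Let $F(a,b,c)$ be the expected maximal score with $a$, $b$ and $c$ constraints of these kinds. All fields are independent, and the $2a+c$ cells involved are distinct and uniformly chosen. Every allocation satisfies all constraints of the first kind, so (i) gives
$$F(M,M,0)\ge\mathbb ER^*-o(M). \tag{3}$$

Fix a system with $n=2M-2a-c\ge2$ unconstrained cells. For $h\in[0,1]$, consider the states whose score is within $h$ of the maximum. Let $x_h$ be the fraction of the unconstrained cells used by all these states. Let $y_h$ be the probability that a fresh field blocks all their leaves.

A new constraint lowers the maximum by the measure of the set of $h\in[0,1]$ for which all these states violate it. The expected losses for the three kinds are therefore
$$\int_0^1\Big(x_h^2-\frac{x_h(1-x_h)}{n-1}\Big)dh,\qquad\int_0^1y_h^2\,dh,\qquad\int_0^1x_hy_h\,dh.$$
From $2xy\le x^2+y^2$ we obtain
$$F(a,b,c+1)\ge\tfrac12\big[F(a+1,b,c)+F(a,b+1,c)\big]-1/n. \tag{4}$$

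Let $K=\lceil M^{2/3}\rceil$ and start from $(0,0,2M-2K)$. Repeatedly lower $c$ by one and raise $a$ or $b$ by one according to a fair coin. Stop when $c=0$ or $|a-b|=K$. Since $2a+c=2M-2K+a-b$, Eq. (4) applies at every step with $n\ge K$. The accumulated error is $O(M/K)$.

By Kolmogorov's inequality, $|a-b|$ reaches $K$ with probability at most $2M/K^2=o(1)$, and $|F|=O(M)$ throughout. Otherwise the walk ends with $c=0$ and $a,b\le M$, where $F\ge F(M,M,0)$. Finally, the $2K$ constraints omitted at the start cost at most $2K$. With (3), this yields
$$F(0,0,2M)\ge\mathbb ER^*-o(M). \tag{5}$$

*(iii) Separating the bidders —* In (5) every cell carries a field. Deleting a link from $S$ loses at most one unit of revenue, so we may restrict the maximum to states that violate nothing.

Fix one cell and condition on everything except its field. The maximum equals $\max(Z_0,\max_eZ_e)$, where $Z_0$ is the best revenue without using the cell and $Z_e$ is the best revenue using its link $e$. Only the $Z_e$ depend on the field, and each is nonincreasing in the hit counts.

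Harris's inequality [15] says that increasing events of independent variables are positively correlated. Thus, for every $h$,
$$\mathbb P(Z_e\le h\text{ for all }e)\ge\prod_e\mathbb P(Z_e\le h).$$
Giving each link of the cell its own independent field can therefore only raise the expected maximum. Do this for every cell, and then drop the restriction to one link per cell. We arrive at
$$\mathbb ER^*\le\mathbb E\max_{\omega,S}R(S)+o(M), \tag{6}$$
where $|S|\le M$ and no link of $S$ has a field that blocks $\omega$.

**From fields to strategies —** Choose a maximizer $(\omega,S)$ in (6). Let $n_{et}$ be the number of hits of link $e$ on the depth-$t$ node of the path to $\omega$. Links of $S$ have $n_{et}=0$ for all $t$. Write $Q$ for the joint law of these counts and $S$. Write $P$ for the law under which the counts are independent Poisson$(\Delta_t)$ variables.

By a union bound over the nodes at depth $t$, the $Q$-law of the counts up to depth $t$ is at most $e^{Mu_t^2+o(M)}$ times their $P$-law. For each bidder, take the relative entropy of his depth-$t$ counts with respect to $P$, conditional on his earlier counts. Let $D_t$ be the sum of these over the bidders. The chain rule, and superadditivity with respect to a product measure, give
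$$D_1+\dots+D_t\le Mu_t^2+o(M). \tag{7}$$

Each bidder will simulate his own hits under $Q$ and treat his actual losses as some of them. This is possible as long as $Q$ produces hits quickly enough. When the rate on a link becomes too low, he claims it. Equation (7) limits how often that happens.

*(i) Rates —* Give every depth-$t$ hit an independent uniform time in the *stage* $[u_{t-1},u_t)$. Declare it *visible* or *hidden* by a fair coin. Under $P$, the visible and hidden hits on each link are independent Poisson processes of rate $1/2$.

Fix a bidder. Let $\mathcal F_s$ be the history of his visible hits up to time $s$, and let $Y_e$ count the hidden hits on link $e$ in stage $t$. During this stage put
$$r_e(s)=\frac{2}{\Delta_t}\,\mathbb E_Q[Y_e\mid\mathcal F_s].$$
This is a martingale within the stage. Moreover, visible hits on $e$ occur at rate $r_e/2$ under $Q$. (For the same martingale property of tilted Poisson rates, see Ref. [16].)

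To check the rate, condition on the earlier visible history. The hits of stage $t$ then have a density $g(\mathbf n)$ with respect to $P$ that depends only on the totals $\mathbf n=(n_{et})_e$. By Bayes' rule the visible rate is
$$\frac12\,\frac{\mathbb E_P[g(\mathbf n+\mathbf 1_e)\mid\mathcal F_s]}{\mathbb E_P[g(\mathbf n)\mid\mathcal F_s]}.$$
This equals $r_e/2$ by the Poisson identity
$$\mathbb E_P[Y_e\,g(\mathbf n)\mid\mathcal F_s]=\tfrac12\Delta_t\,\mathbb E_P[g(\mathbf n+\mathbf 1_e)\mid\mathcal F_s].$$

Let $k(r)=r\ln r-r+1$. A law of mean $r\mu$ has relative entropy at least $\mu k(r)$ with respect to Poisson$(\mu)$. Apply this to the hidden counts, conditioned on the visible history at the end of the stage. By the chain rule, their conditional relative entropy is at most that of the whole stage given the earlier visible history. By convexity, the latter is at most that of the stage given all the bidder's earlier counts. Summing over all links gives
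$$\tfrac12\Delta_t\sum_e\mathbb E_Q\,k\big(r_e(u_t^-)\big)\le D_t.$$

*Mark* a link the first time that $r_e\le1/4$. Within a stage, $k(r_e)$ is a nonnegative submartingale, and $k>2/5$ on $[0,1/4]$. By Doob's maximal inequality, the expected number of marks in stage $t$ is at most $5D_t/\Delta_t$.

The $\Delta_t$ are nondecreasing. Summation by parts with (7) therefore bounds the expected number of marks in the first $t$ stages by
$$5M\sum_{j\le t}(u_j+u_{j-1})+o(M)\le15Mu_t+o(M). \tag{8}$$

*(ii) A strategy in continuous time —* Suppose that each link suffers external attacks at rate $1/8$, and is lost if attacked while open. Attacks that the bidder cannot observe, on links no longer open, he generates himself.

An unmarked link has visible rate above $1/8$. The bidder counts every attack on it as a visible hit, and generates further hits privately at rate $r_e/2-1/8$. When a link is marked, he claims it if it is still open. From then on he ignores attacks on it and generates its hits privately at rate $r_e/2$. His simulated history has the correct rates, so it has exactly its $Q$-law.

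At time 1 he draws $S_i$ from its conditional law given this history. No link of $S_i$ has a visible hit, so each is either already claimed or still open. He claims the open ones. By (6), the total expected value is at least $\mathbb ER^*-o(M)$, and these final claims number at most $M$ in expectation.

We make one change: a bidder with a mark in the first stage claims nothing at all. This loses at most $5Mu_1+o(M)\le M/T+o(M)$.

Let $G(s)$ be the expected total number of claims up to time $s$. It vanishes for $s<u_1$, and in every later stage $u_t\le2s$. Hence (8) gives
$$G(s)\le(30+o(1))Ms\quad\text{for all }s>0,\qquad G(1)\le17M. \tag{9}$$

*(iii) Spreading the claims —* Equation (9) still allows many claims at the same instant. To prevent this, each bidder runs his clock at an independent speed $U$, with $\ln U$ uniform on $[0,1]$. He adds fictitious attacks so that their rate on his own clock remains $1/8$. On that clock, his play is then independent of $U$.

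A claim at clock time $s$ is made at real time $w=s/U$, which has density $1/w$ on $[s/e,s]$. The expected rate of claims at real time $w$ is therefore at most
$$G(ew)/w\le(30e+o(1))M\le82M.$$

Finally, cut $[0,1]$ into $T$ equal intervals, one per round. On seeing the losses of a round, the bidder draws their attack times from the conditional law. He runs his strategy through the interval and then submits its claims. A claim is impossible only if the link was attacked after the intended claim but within the same interval, which has probability at most $1/(8T)$.

The total loss is at most $M/T+17M/(8T)+o(M)\le4M/T$. This proves the Proposition and Theorem 1. ∎

**Limits for typical cases —** We now prove Theorem 2. We use Wein's chain of partly new solutions [8] and the positive-correlation argument of Huang and Sellke [9].

*(i) Arbitrary prices —* Put $\gamma=\varepsilon/3$, $m=\lceil4/\gamma^2\rceil$ and $C=(m+2)^2$. The *volume* $V$ of a set of bids is its number of links. Let $B$ be a fixed set of bidders with sizes in $[\ell_0,L]$, and suppose that
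$$C/\ell_0\le\rho<1,\qquad\sum_{i\in B}\ell_i(1-\rho)^{\ell_i}\le2\rho M. \tag{10}$$
We show that, with high probability, the winners in $B$ chosen by a stable algorithm have volume below $(1+3\gamma)\rho M$. We may assume $(1+3\gamma)\rho\le1$.

Call an instance *good* if that volume is reached. Suppose this has probability at least $q>0$ along a subsequence. Run a stationary chain of instances in which, at each step, every bidder's links are redrawn independently with probability $\sigma=[M(1+\chi)]^{-1/2}$. The algorithm's random numbers are kept fixed.

Call a step *small* if at most $\gamma\rho M/L$ bidders are redrawn or change outcome. Redrawing one bidder at a time shows that their expected number is at most $\sigma N(1+\chi)=o(M)$. A step is thus small with high probability.

The transition operator is positive semidefinite, so both ends of a step are good with probability at least $q^2$. Its restriction $\mathcal K$ to small steps between good instances is self-adjoint. For even $n$, Jensen's inequality gives
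$$\langle1,\mathcal K^n1\rangle\ge\langle1,\mathcal K1\rangle^n\ge(q^2-o(1))^n.$$

Take $n_0=\lceil C'/\sigma\rceil$, with $C'$ a large constant, and $n=2mn_0=o(M)$. By Hoeffding's inequality, except with probability $e^{-\Omega(M)}$, every window of $n_0$ steps redraws all of $B$ apart from a volume below $\rho M$. With probability $e^{-o(M)}$, this holds while all instances are good and all $n$ steps are small.

On this event, regard every redrawn bid as a new bid, and consider only bids from $B$. Let $X_0$ be a minimal set of initial winners of volume at least $(1+2\gamma)\rho M$. For $j=1,\dots,m$, proceed as follows.

1. Wait until the current winners lying in $X_{j-1}$ first have volume below $(1+2\gamma)\rho M$. This takes at most $n_0$ steps. Call these winners $O_j$. Since the step was small, $V(O_j)\ge(1+\gamma)\rho M$.
2. Choose a minimal set $W_j$ of current winners outside $X_{j-1}$ with $V(W_j)\ge\gamma\rho M$. Set $X_j=X_{j-1}\cup W_j$.

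We count such configurations, conditional on the redrawing times. Put $\kappa=\rho^2M/(1-\rho)$ and $Z=\rho M/\ell_0\le\kappa/C$. By (10),
$$\sum_{W\subseteq B}(1-\rho)^{V(W)}\le e^{2Z}.$$
Since $V(X_0)\le2\rho M$, there are at most $e^{2Z+2\kappa}$ choices of $X_0$. Each $O_j$ has at most $2^{(m+2)Z}$ choices.

The links of $W_j$ are independent of those of $X_{j-1}$ and must avoid the items of $O_j$. This has probability at most $(1-\rho-\gamma\rho)^{V(W_j)}$. Its sum over the choices of $W_j$ is at most
$$e^{2Z}\Big(1-\frac{\gamma\rho}{1-\rho}\Big)^{\gamma\rho M}\le e^{2Z-\gamma^2\kappa}.$$
Including the choice of times, a configuration exists with probability at most
$$n^m\exp\{(2-m\gamma^2)\kappa+(m^2+4m+2)Z\}\le n^me^{-\kappa}=e^{-\Omega(M)}.$$
This contradicts the lower bound $e^{-o(M)}$.

To obtain (2), let $B_v=\{i:\nu_i/\ell_i>v\}$, and let $\rho_vM$ be the expected volume that the greedy rule sells to $B_v$. These bidders are served first. By Jensen's inequality, each of them wins with probability at least $(1-\rho_v)^{\ell_i}-O(1/M)$.

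Thus (10) holds for $B_v$ with $\rho=\max(\rho_v,C/\ell_0)$, unless $\rho\ge1$, when the volume bound is trivial. Revenue is the integral over $v\in[0,1]$ of the volume of the winners in $B_v$, and (2) follows.

*(ii) Constant and linear prices —* Fix a small $\delta>0$, and let $B$ contain the bidders with $|\ell_i-z|\le\delta z$. The others have total volume $e^{-\Omega(z)}M$, which is negligible. For large $z$, condition (10) holds with $\varepsilon=\delta$ and $\rho=2\ln z/z$, since its sum is at most
$$(1+o(1))Nze^{-z\rho}=(1+o(1))N/z.$$
A stable algorithm therefore has at most $(1+O(\delta))\rho M/z$ winners in $B$.

We show that almost twice as many are possible, using Frieze's combination of second moments and concentration [17]. Pad every bid of $B$ with random links to size $\ell=\lfloor(1+\delta)z\rfloor$. Let $X$ count the compatible sets of $s=\lfloor2(1-2\delta)\rho M/\ell\rfloor$ padded bids.

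Any $j$ given bids are compatible with probability $P_j=\prod_{i<j\ell}(1-i/M)$. Since $-\ln P_j$ is convex in $j$, we have $P_j\ge\lambda^{-j}$ for $j\le s$, where $\lambda=P_s^{-1/s}$. For large $z$,
$$\ln\lambda=(1+o(1))(1-2\delta)\ell\rho\le(2-\delta)\ln z.$$
Two sets sharing $j$ bids are both compatible with probability $P_s^2/P_j$. Consequently
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_j\binom sj\Big(\frac{\lambda s}{|B|}\Big)^j\le e^{\eta s},\qquad\eta=O(z^{-\delta}\ln z).$$

Let $Y$ be the largest number of compatible padded bids, so that $\mathbb P(Y\ge s)\ge e^{-\eta s}$. Changing one bid changes $Y$ by at most one, and $Y\ge s$ is certified by $s$ bids. For such variables, Talagrand's inequality [15] states that
$$\mathbb P(Y\le s-t\sqrt s)\,\mathbb P(Y\ge s)\le e^{-t^2/4}.$$
Take $t=\delta\sqrt s$, and $z$ so large that $\eta<\delta^2/8$. With high probability there are then $(2-O(\delta))\rho M/z$ compatible bids in $B$. Under either price rule, all prices in $B$ agree within a factor $1+O(\delta)$. Letting $\delta\to0$ completes Theorem 2. ∎

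*(iii) XOR bids —* The following example shows why the algorithm lets bidders acquire their bundles piece by piece. Each bidder has $d$ pairs of links and offers 1 for one link from every pair. This is an XOR of $2^d$ bundles. Let $M=4dN$.

The pairs form a random graph of mean degree $1/2$ on the items. With high probability, all but $o(M)$ of its edges lie in tree components, where each edge can be given an endpoint of its own. Hence $R^*=N-o(N)$.

Now take any rule that settles the bidders in an order fixed in advance, without seeing the links of later bidders. Once a fraction $\rho=\sqrt{\ln d/d}$ of the items is sold, a new bidder can be served with probability at most $(1-\rho^2)^d\le1/d$. The expected revenue is at most $(4\rho+1/d)N+1$, a vanishing fraction of the optimum as $d\to\infty$.

In summary, when links end on uniformly random items, the best fraction of the optimal revenue that stable algorithms can guarantee for all valuations lies between $1/700$ and $1/2$. The extension proposed in Ref. [1] is thus possible at the price of a constant factor, and for stable algorithms that price is unavoidable. We have not closed the gap between the two constants. The linear program, although independent of $N$ in size, grows very quickly with $L$ and $T$. It also remains open whether a constant guarantee survives when items differ in popularity.

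---

[1] T. Galla, M. Leone, M. Marsili, M. Sellitto, M. Weigt and R. Zecchina, Phys. Rev. Lett. **97**, 128701 (2006).

[2] E. Lee, O. Svensson and T. Thiery, *Asymptotically optimal hardness for k-set packing and k-matroid intersection*, Proc. STOC (2025).

[3] N. Nisan, *Bidding and allocation in combinatorial auctions*, Proc. ACM Conference on Electronic Commerce (2000).

[4] C. Lucibello and F. Ricci-Tersenghi, Int. J. Stat. Mech. **2014**, 136829 (2014).

[5] D. Bal and P. Bennett, arXiv:1603.09232.

[6] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017).

[7] M. Rahman and B. Virág, Ann. Probab. **45**, 1543 (2017).

[8] A. S. Wein, *Optimal low-degree hardness of maximum independent set*, arXiv:2010.06563.

[9] B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.

[10] S. Alaei, SIAM J. Comput. **43**, 930 (2014).

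[11] F. Guerra, Commun. Math. Phys. **233**, 1 (2003); M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

[12] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[13] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[14] J. Salez, Combin. Probab. Comput. **25**, 436 (2016).

[15] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. (Wiley, 2016), Chaps. 6 and 7.

[16] B. Klartag and J. Lehec, Studia Math. **247**, 85 (2019).

[17] A. M. Frieze, Discrete Math. **81**, 171 (1990).
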